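# ASYMPTOTIC NORMALITY AND THE ITERATED LOGARITHM CONSTANT FOR STATIONARY ERGODIC ERRORS WITH INDEPENDENT m-SEPARATED SUBFAMILIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* In work on m-END errors, a sequence is called m-dependent if each subfamily with indices at least $m$ apart is independent. This is weaker than the classical notion, and we ask which classical limit theorems remain true. Consider centered, strictly stationary, ergodic sequences with finite variance $v$ and long-run variance $\sigma^2>0$. The central limit theorem holds, even if the separated subfamilies are only negatively associated. The Hartman–Wintner law can fail. When the separated subfamilies are independent, the iterated logarithm constant lies between $\sigma/(40\sqrt{\log(emv/\sigma^2)})$ and $\sigma$, and the lower bound is sharp up to an absolute factor. A constant smaller than $\sigma$ occurs for every $m\ge2$ and every $0<\sigma^2<mv$. The results are applied to the nearest neighbor regression estimator.

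*Mathematics subject classification:* 60F05, 60F15, 62G08.

*Keywords and phrases:* m-dependence, m-negatively associated random variables, law of the iterated logarithm, fixed design regression, Gauss quadrature.

## 1. Introduction

We begin with the dependence structures to be studied.

DEFINITION 1.1. A finite family $\{X_i\}$ is negatively associated (NA) if $\operatorname{Cov}(f_1(X_i,i\in I_1),f_2(X_i,i\in I_2))\le0$ for all disjoint $I_1,I_2$ and all coordinatewise nondecreasing $f_1,f_2$ for which the covariance exists.

DEFINITION 1.2. Let $m\ge1$. A set of integers is $m$-separated if any two of its elements differ by at least $m$. A sequence $\{X_i\}$ is $m$-separated independent (m-SI) if $\{X_i,i\in I\}$ is an independent family for every finite $m$-separated $I$. It is m-NA if every such family is NA.

The m-NA class is due to Hu et al. (2009); see also Wu et al. (2015). Wang et al. (2016) defined the larger m-END class in the same way from extended negative dependence. In placing that class among the known ones, Xu et al. (2018) refer to the m-SI property as m-dependence, and so do Ba et al. (2026).

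The classical definition asks for more. A sequence is $(m-1)$-dependent if the whole past $\{X_i,i\le k\}$ is independent of the whole future $\{X_i,i\ge k+m\}$ for each $k$. Definition 1.2 imposes no independence on a family that contains two close indices. The difference does not affect arguments that split a sum into its $m$ residue classes, but such arguments identify neither a limit law nor an exact constant. This raises a question that we have not found in the literature: *do the classical limit theorems for m-dependent sequences hold under the weaker definition?*

Under the classical definition, the central limit theorem was proved by Hoeffding and Robbins (1948) and extended by Orey (1958) and Janson (2021). For the law of the iterated logarithm of Hartman and Wintner (1941) in that setting, see Chen (1997). For stationary NA sequences, the two theorems are due to Newman (1984) and to Shao and Su (1999). The local dependence conditions of Chen and Shao (2004) require each variable to be independent of all distant variables jointly. None of these results covers m-SI sequences. Bradley and Pruss (2009) showed that independence of all subfamilies of a fixed size does not give a central limit theorem, even with stationarity and ergodicity.

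The question bears on the fixed design regression model and its weighted estimator,

$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\quad 1\le i\le n,\qquad g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni},\tag{1.1}$$

where $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ is distributed as $(\varepsilon_1,\dots,\varepsilon_n)$. Liang and Jing (2005) proved asymptotic normality of $g_n(x)$ for NA errors, and Xu et al. (2018) proved mean consistency for m-END errors.

We answer the question for stationary ergodic errors with finite variance. The central limit theorem holds for all such m-NA errors and slowly changing weights. The Hartman–Wintner law can fail for m-SI errors, and we determine the smallest possible constant up to an absolute factor. Its exact value is not determined here.

Several tools are borrowed. The random separated set used for the central limit theorem has the law introduced by Shearer (1985). We use the independence polynomial (see Scott and Sokal, 2005) in the way that McLeish (1974) used the product $\prod(1+wX_i)$. That Gauss quadrature can approximate a Gaussian law much better than truncation was shown by Polyanskiy and Wu (2020); see also Ma et al. (2024).

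Throughout, $\{\varepsilon_i,i\in\mathbb Z\}$ is strictly stationary and ergodic, with $E\varepsilon_0=0$ and $v=E\varepsilon_0^2<\infty$. Put $S_n=\sum_{i=1}^n\varepsilon_i$ and $\gamma(k)=E\varepsilon_0\varepsilon_k$. For an m-NA sequence, $\gamma(k)\le0$ when $|k|\ge m$, so $ES_n^2\ge0$ forces $\sum_k|\gamma(k)|<\infty$. We write

$$\sigma^2=\sum_{k\in\mathbb Z}\gamma(k)=\lim_{n\to\infty}\frac{ES_n^2}{n},\qquad L=\limsup_{n\to\infty}\frac{|S_n|}{\sqrt{2n\log\log n}}.$$

By ergodicity, $L$ is almost surely constant. The letter $C$ denotes constants that may change, $\mathbf i=\sqrt{-1}$, and $\phi_b$ is the $N(0,b^2)$ density. Section 2 contains lemmas, Section 3 the main results, and Section 4 their proofs.

## 2. Some lemmas

The first lemma is a weighted form of the mean ergodic theorem.

LEMMA 2.1. *Suppose that $\sum_ia_{ni}^2=1$ and $\sum_i(a_{n,i+1}-a_{ni})^2\to0$, with sums over $\mathbb Z$. Then $\max_i|a_{ni}|\to0$. For every fixed $k$ and every bounded stationary ergodic sequence $\{\xi_i\}$, we have $\sum_ia_{ni}a_{n,i+k}\xi_i\to E\xi_0$ in $L^1$.*

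*Proof.* By the Cauchy–Schwarz inequality, both $\sum_i|a_{n,i+1}^2-a_{ni}^2|$ and $\sum_i|a_{ni}a_{n,i+k}-a_{ni}^2|$ tend to zero. The first sum bounds $\max_ia_{ni}^2$. For fixed $h$, the weighted sum therefore differs by $o(1)$ from $\sum_ia_{ni}^2(\xi_{i+1}+\dots+\xi_{i+h})/h$. Let $h\to\infty$ and apply the ergodic theorem. □

Part (i) of the next lemma is a known form of Newman's inequality; see Bulinski and Shabanovich (1998).

LEMMA 2.2. (i) *Let $\{X_i\}$ be a finite square integrable NA family. Let $f_1,f_2$ be smooth complex functions of disjoint sets $I_1,I_2$ of its coordinates, whose partial derivatives in $x_i$ are bounded in modulus by $\alpha_i$. Then*

$$|Ef_1f_2-Ef_1Ef_2|\le4\sum_{i\in I_1,\,j\in I_2}\alpha_i\alpha_j|\operatorname{Cov}(X_i,X_j)|.$$

(ii) *Let $\{\varepsilon_i\}$ be m-NA and let $f$ be nondecreasing with $Ef(\varepsilon_0)=0$. If $p\ge2$ and $\sum_{i=1}^na_i^2=1$, then $\|\sum_ia_if(\varepsilon_i)\|_p\le C_{m,p}\|f(\varepsilon_0)\|_p$.*

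*Proof.* (i) Suppose first that the functions are real, and put $l_j=\sum_{i\in I_j}\alpha_ix_i$. The functions $l_j\pm f_j$ are nondecreasing. Adding $\operatorname{Cov}(l_1+f_1,l_2\pm f_2)\le0$ and $\operatorname{Cov}(l_1-f_1,l_2\mp f_2)\le0$ gives $|\operatorname{Cov}(f_1,f_2)|\le-\operatorname{Cov}(l_1,l_2)$. In general, take real and imaginary parts.

(ii) Split the sum according to the residue of $i$ and the sign of $a_i$. To each part apply Shao's (2000) inequality $E|\sum X_i|^p\le C_p\{\sum E|X_i|^p+(\sum EX_i^2)^{p/2}\}$ for centered NA variables. □

For a finite interval $J$ of integers, define

$$S_J=\sum_{i\in J}\varepsilon_i,\qquad Q_J=\sum_{i,j\in J,\ |i-j|<m}\varepsilon_i\varepsilon_j,\qquad Z_J(w)=\sum_Iw^{|I|}\prod_{i\in I}\varepsilon_i,$$

where $I$ runs over the $m$-separated subsets of $J$, including the empty set.

LEMMA 2.3. *Let $\{\varepsilon_i\}$ be m-SI with $|\varepsilon_i|\le K$, and let $|J|=n$. For complex $w$ with $|w|\le1/(4mK)$,*

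$$Z_J(w)=\exp\{wS_J-w^2Q_J/2+O(n|w|^3)\},\tag{2.1}$$

$$EZ_J(w)=1,\qquad E|Z_J(w)|^2\le\exp\{4mvn|w|^2+O(n|w|^3)\}.\tag{2.2}$$

*The implied constants depend only on $m$ and $K$, and the remainder in (2.1) is real for real $w$.*

*Proof.* Take $J=\{1,\dots,n\}$, and put $x_j=\varepsilon_j$ on $J$ and $x_j=0$ for $j\le0$. The polynomials $Z_j$ of $\{1,\dots,j\}$ satisfy $Z_j=Z_{j-1}+wx_jZ_{j-m}$, with $Z_j=1$ for $j\le0$. Hence $R_j=Z_j/Z_{j-1}$ satisfies

$$R_j=1+\frac{wx_j}{R_{j-1}\cdots R_{j-m+1}}.$$

Since $(1-2K|w|)^{m-1}\ge1/2$, induction gives $|R_j-1|\le2K|w|$. Substituting this bound gives $R_j=1+wx_j+O(|w|^2)$, and substituting again gives

$$\log R_j=wx_j-\tfrac12w^2x_j^2-w^2x_j(x_{j-1}+\dots+x_{j-m+1})+O(|w|^3).$$

Summing over $j$ proves (2.1).

Each nonconstant monomial of $Z_J$ is a product of independent centered variables, so $EZ_J(w)=1$. Since $|Q_J|\le2m\sum_J\varepsilon_i^2$, we have

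$$|Z_J(w)|^2\le\exp\Big\{\sum_{i\in J}f(\varepsilon_i)+O(n|w|^3)\Big\},\qquad f(x)=2x\operatorname{Re}w+2m|w|^2x^2.$$

Hölder's inequality over the residue classes gives $E\exp\sum_Jf(\varepsilon_i)\le(Ee^{mf(\varepsilon_0)})^{n/m}$. Finally, $Ee^{mf(\varepsilon_0)}\le1+4m^2v|w|^2+O(|w|^3)$. □

The last two lemmas remove the tail of a law in a way that is almost invisible after Gaussian noise is added.

LEMMA 2.4. *Let $b,\theta>0$ and an integer $d\ge1$ satisfy $\delta:=(3000d/(b\theta)^2)^d<1$. Let $\lambda$ be a law on $[0,\infty)$ with a density $f$ such that $e^{\theta x}f(x)$ is nonincreasing. Then there is a law $\mu$ on $[0,4d/\theta]$ such that $(1-\delta)\,\mu*\phi_b\le\lambda*\phi_b$ everywhere.*

*Proof.* By scaling, take $b=1$ and write $\phi=\phi_1$. Let $\lambda'$ be $\lambda$ conditioned on $[0,\sqrt d]$. Its density has the same monotonicity property, so both laws are stochastically smaller than the exponential law of rate $\theta$. In particular, the discarded mass is at most $e^{-\theta\sqrt d}\le(2d/\theta^2)^d$.

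Let $\mu$ be the $d$-point Gauss rule for $\lambda'$. It is a probability law that integrates polynomials of degree less than $2d$ exactly. Let $x_*$ be its largest node, and let $P$ be the monic polynomial of degree $d-1$ vanishing at the other nodes. Then

$$x_*=\frac{\int xP^2\,d\lambda'}{\int P^2\,d\lambda'}\le\frac{\int_0^\infty xP^2e^{-\theta x}\,dx}{\int_0^\infty P^2e^{-\theta x}\,dx}\le\frac{4d}{\theta}.$$

The first inequality holds because reweighting by a nonincreasing function cannot increase a mean. The second holds because the $d$-point Gauss–Laguerre rule evaluates both integrals exactly and has its nodes below $4d/\theta$.

The error formula for Gauss rules (see Gautschi, 2004) gives, for each $y$, a point $\xi\in[0,\sqrt d]$ with

$$\lambda'*\phi(y)-\mu*\phi(y)=\frac{\phi^{(2d)}(y-\xi)}{(2d)!}\int\pi_d^2\,d\lambda',$$

where $\pi_d$ is the monic orthogonal polynomial of degree $d$ for $\lambda'$. Here $\int\pi_d^2\,d\lambda'\le\int x^{2d}\,d\lambda'\le(2d)!\,\theta^{-2d}$. By Fourier inversion, $|\phi^{(2d)}|\le(2d-1)!!\,\phi(0)\le d^d\phi(0)$.

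The zeros of the Hermite polynomial $\phi^{(2d)}/\phi$ lie in $[-\sqrt{8d},\sqrt{8d}]$. If the error is negative, it follows that $|y-x|\le4\sqrt d$ for all $x\in[0,\sqrt d]$, and so $\lambda'*\phi(y)\ge e^{-8d}\phi(0)$. In all cases,

$$\mu*\phi\le\{1+(e^8d/\theta^2)^d\}\,\lambda'*\phi.$$

Since $e^8+2<3000$, the lemma follows. □

For $\Lambda>1$, put

$$\kappa(\Lambda)=\inf_{0<\eta<(\Lambda-1)/3000}\ \frac{1+4\eta}{\sqrt{1+2\eta\log\frac{\Lambda-1}{3000\eta}}}.$$

Then

$$\kappa(\Lambda)<1\qquad\text{and}\qquad\kappa(\Lambda)\le\frac4{\sqrt{\log(e\Lambda)}}.\tag{2.3}$$

The first inequality follows by taking $\eta$ small, and it implies the second when $\log(e\Lambda)\le16$. Otherwise $\eta=1/4$ gives $\kappa(\Lambda)^2\le8/(\log(e\Lambda)-6)$, which is enough.

LEMMA 2.5. *Let $\Lambda>1$, $b^2=\Lambda-1$ and $\kappa>\kappa(\Lambda)$. There is $q\in(1,2)$ such that the following holds for each $M\ge1$ and all $\ell\ge\ell_0(\Lambda,\kappa,M)$. If $\lambda$ has density proportional to $s^{j-1}e^{-s^2/2-cs}$ on $(0,\infty)$, where $1\le j\le M$ and $c\ge0$, then*

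$$\lambda*N(0,b^2)=(1-e^{-q\ell})\,\mu*N(0,b^2)+e^{-q\ell}\nu\tag{2.4}$$

*for a law $\mu$ on $[0,\kappa\sqrt{2\ell}]$ and a law $\nu$ on $\mathbb R$, both depending measurably on $c$.*

*Proof.* By the definition of $\kappa(\Lambda)$, we can choose $\eta>0$, $a>0$ and $q\in(1,2)$ such that

$$A:=\log\frac{b^2}{3000\eta}>0,\qquad a(1+4\eta)\le\kappa\sqrt2,\qquad a^2\big(\tfrac12+\eta A\big)>q.$$

Write $\lambda=(1-p)\lambda_0+p\lambda_1$, where $\lambda_0$ and $\lambda_1$ are the conditional laws below and above $a\sqrt\ell$. Since $\lambda$ is stochastically smaller than the chi law with $M$ degrees of freedom, $p\le e^{-a^2\ell/2+o(\ell)}$.

Above $a\sqrt\ell$, the logarithmic derivative of the density is at most $-\theta$, where $\theta=a\sqrt\ell-M/(a\sqrt\ell)$. Apply Lemma 2.4 to a translate of $\lambda_1$, with $d=\lfloor\eta\theta^2\rfloor$. This gives a law $\mu_1$ on $[0,a(1+4\eta)\sqrt\ell]$ with $(1-\delta)\mu_1*\phi_b\le\lambda_1*\phi_b$, where $\delta\le e^{-Ad}$.

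For large $\ell$, uniformly in $j$ and $c$, the measure $(1-p)\lambda_0+p(1-\delta)\mu_1$ has mass $1-p\delta\ge1-e^{-q\ell}$. Let $\mu$ be its normalization, and define $\nu$ by (2.4). Measurability holds because a Gauss rule is a continuous function of the moments. □

## 3. Main results

Fix $x$ in model (1.1). Put $W_{ni}(x)=0$ for $i\notin\{1,\dots,n\}$, and suppose that $s_n^2=\sum_iW_{ni}^2(x)>0$. We need one hypothesis on the weights:

$(H)\quad\sum_{i\in\mathbb Z}\big(W_{n,i+1}(x)-W_{ni}(x)\big)^2=o(s_n^2)$ as $n\to\infty$.

THEOREM 3.1. *Let $\{\varepsilon_i\}$ be a centered, strictly stationary, ergodic m-NA sequence with finite variance. Under $(H)$,*

$$\frac{g_n(x)-Eg_n(x)}{s_n}\xrightarrow{d}\sigma\mathcal N,$$

*where $\mathcal N$ is standard normal. In particular, $S_n/\sqrt n\xrightarrow{d}\sigma\mathcal N$. If $r>0$ and $E|\varepsilon_0|^r<\infty$, then also*

$$s_n^{-r}E|g_n(x)-Eg_n(x)|^r\to\sigma^rE|\mathcal N|^r.$$

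Ergodicity is automatic under classical m-dependence, but here it cannot be dropped. Let $\xi_i$ and $\xi$ be independent symmetric signs. Put $\varepsilon_{2i}=\xi_i$ and $\varepsilon_{2i+1}=\xi\xi_i$, and shift the index by $0$ or $1$ at random. This sequence is stationary and 2-SI, and $S_n/\sqrt n$ converges in law to $(1+\xi)\mathcal N/\sqrt2$.

The next two theorems describe the almost sure behavior.

THEOREM 3.2. *Let $\{\varepsilon_i\}$ be a centered, strictly stationary, ergodic m-SI sequence with finite variance $v$. Then $\sigma^2\le mv$ and $L\le\sigma$. If $\sigma>0$, then*

$$L\ge\frac{\sigma}{40\sqrt{\log(emv/\sigma^2)}}.\tag{3.1}$$

*If $\sigma^2=mv$, then $L=\sigma$.*

THEOREM 3.3. *Let $m\ge2$ and $0<\sigma^2<m$, and suppose that*

$$\kappa(m/\sigma^2)\,\sigma<L_0\le\sigma.$$

*Then there is a strictly stationary, ergodic m-SI sequence with standard normal marginals, long-run variance $\sigma^2$, and $L=L_0$.*

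By (2.3) and scaling, these theorems have two consequences for $m\ge2$. First, the Hartman–Wintner value $L=\sigma$ is forced if and only if $\sigma^2\in\{0,mv\}$. Second, for given $m$, $v$ and $0<\sigma^2\le mv$, the infimum over the sequences of Theorem 3.2 satisfies

$$\frac1{40}\le\frac{\inf L}{\sigma}\sqrt{\log\frac{emv}{\sigma^2}}\le4.$$

For example, take $m=2$ and $\sigma=1$. We obtain a stationary ergodic sequence of uncorrelated standard normal variables in which every subfamily without two adjacent indices is independent. It satisfies the central limit theorem, and yet $L<1$. In particular, the theorem of Shao and Su (1999) does not extend from NA to 2-NA sequences.

We apply the results to the nearest neighbor estimator considered by Xu et al. (2018). Let $x_{ni}=i/n$ and $x\in[0,1]$. Give weight $1/k_n$ to each of the $k_n=\lfloor n^{1/p}\rfloor$ design points closest to $x$, breaking ties by index.

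COROLLARY 3.1. *Let $g$ be Lipschitz on $[0,1]$ and let $p>3/2$.*

(i) *For errors as in Theorem 3.1, $\sqrt{k_n}\,(g_n(x)-g(x))\xrightarrow{d}\sigma\mathcal N$. If $r>0$ and $E|\varepsilon_0|^r<\infty$, then $k_n^{r/2}E|g_n(x)-g(x)|^r\to\sigma^rE|\mathcal N|^r$.*

(ii) *For errors $\varepsilon_{ni}=\varepsilon_i$ as in Theorem 3.2,*

$$\limsup_{n\to\infty}\sqrt{\frac{k_n}{2\log\log k_n}}\,|g_n(0)-g(0)|=L\quad\text{a.s.}$$

## 4. Proofs of the main results

*Proof of Theorem 3.1.* Put $a_i=W_{ni}(x)/s_n$ and $T_n=\sum_ia_i\varepsilon_i$. The function $f_K(y)=\max(-K,\min(y,K))$ and the remainder $y-f_K(y)$ are both nondecreasing. Let $p=2$ for the first assertion and $p=\max(r,2)$ for the second. By Lemma 2.2(ii), replacing $\varepsilon_i$ by $f_K(\varepsilon_i)-Ef_K(\varepsilon_0)$ changes $T_n$ in $L^p$, uniformly in $n$, by an amount that vanishes as $K\to\infty$. The change in $\sigma$ vanishes as well. For bounded errors, the same lemma bounds all moments of $T_n$. It therefore suffices to prove convergence in law for bounded errors.

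Take independent Bernoulli$(1/2)$ variables $\eta_i$, independent of the errors, and put

$$\zeta_i=\eta_i\prod_{j=1}^{m-1}(1-\eta_{i+j}),\qquad\rho=2^{-m},\qquad T_n'=\rho^{-1}\sum_ia_i\zeta_i\varepsilon_i.$$

The set $\{i:\zeta_i=1\}$ is $m$-separated. The sequence $\zeta$ is stationary and classically $(m-1)$-dependent. The moment $E\zeta_0\zeta_k$ equals $\rho$ for $k=0$, zero for $0<|k|<m$, and $\rho^2$ for $|k|\ge m$. We compute the characteristic function of $T_n'$ in two ways.

First condition on $\zeta$, so that only an NA family of errors occurs in $T_n'$. Choose integers $h_n\to\infty$ with $h_n\max_i|a_i|\to0$. There are $h_n$ partitions of $\mathbb Z$ into intervals of length $h_n$. By averaging, one of them satisfies

$$\sum_{i<j\text{ in different intervals}}|a_ia_j\gamma(j-i)|\le\sum_{k\ge1}\min(1,k/h_n)|\gamma(k)|\to0.$$

By repeated use of Lemma 2.2(i), $E(e^{\mathbf itT_n'}\mid\zeta)$ differs by $o(1)$ from the product of the conditional characteristic functions of the sums over these intervals. Those sums are centered and uniformly $o(1)$. Their variances add up to $\operatorname{Var}(T_n'\mid\zeta)+o(1)$, which is bounded. Thus

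$$E(e^{\mathbf itT_n'}\mid\zeta)=\exp\{-t^2\operatorname{Var}(T_n'\mid\zeta)/2\}+o(1).$$

By Lemma 2.1 and the summability of $\gamma$,

$$\operatorname{Var}(T_n'\mid\zeta)=\rho^{-2}\sum_k\gamma(k)\sum_ia_ia_{i+k}\zeta_i\zeta_{i+k}\xrightarrow{P}v_1:=\frac v\rho+\sum_{|k|\ge m}\gamma(k).$$

Hence $Ee^{\mathbf itT_n'}\to e^{-t^2v_1/2}$.

Next condition on the errors. Then $T_n''=T_n'-T_n=\sum_ia_i\varepsilon_i(\zeta_i/\rho-1)$ has bounded variance, and its summands are centered, uniformly $o(1)$ and classically $(m-1)$-dependent. Standardized row sums of such finitely dependent arrays are asymptotically normal under Lindeberg's condition (Orey, 1958; Janson, 2021, Theorem 1.1). Apply this along subsequences on which the variance converges; a zero limit is trivial. We obtain

$$E(e^{\mathbf itT_n''}\mid\varepsilon)-\exp\{-t^2\operatorname{Var}(T_n''\mid\varepsilon)/2\}\to0.$$

Lemma 2.1, now applied to $\varepsilon_i\varepsilon_{i+k}$, gives

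$$\operatorname{Var}(T_n''\mid\varepsilon)\xrightarrow{P}v_2:=\frac v\rho-\sum_{|k|<m}\gamma(k).$$

Hence $Ee^{\mathbf itT_n'}=e^{-t^2v_2/2}Ee^{\mathbf itT_n}+o(1)$. Since $v_1-v_2=\sigma^2$, comparing the two computations proves the theorem. □

*Proof of Theorem 3.2.* **Step 1: the extreme case and truncation.** For $1\le j\le m$, the sum $R_j(N)=\sum_{i=0}^{N-1}\varepsilon_{mi+j}$ has i.i.d. terms. Since $\gamma$ has finite support,

$$\sum_{j<l}E\big(R_j(N)-R_l(N)\big)^2=m^2vN-ES_{mN}^2=mN(mv-\sigma^2)+O(1).$$

Thus $\sigma^2\le mv$. Suppose that equality holds. A stationary sequence whose partial sums are bounded in $L^2$ has the form $Y_i-Y_{i+1}$, with $\{Y_i\}$ stationary and square integrable (Robinson, 1960). Hence $R_j(N)-R_1(N)=o(\sqrt N)$ a.s., and $S_{mN}=mR_1(N)+o(\sqrt N)$ a.s. The Hartman–Wintner theorem gives $L=\sqrt{mv}$.

For centered $f(\varepsilon_0)\in L^2$, the quantities $L$ and $\sigma$ of the m-SI sequence $\{f(\varepsilon_i)\}$ are seminorms in $f$. Splitting into residue classes bounds both by $\sqrt m\,\|f(\varepsilon_0)\|_2$. By approximation, we may therefore assume from now on that $|\varepsilon_i|\le K$. The ergodic theorem gives $Q_{[1,n]}/n\to\sigma^2$ a.s.

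**Step 2: the upper bound.** Fix $s>\sigma$ and $\alpha>1$, and put $y=\alpha s\sqrt{2n\log\log n}$. Apply Markov's inequality to the positive variables $Z_{[1,n]}(\pm y/(ns^2))$. By Lemma 2.3,

$$P\big(|S_n|\ge y,\ Q_{[1,n]}\le ns^2\big)\le C(\log n)^{-\alpha^2}.$$

This is summable along $n_k=\lfloor\alpha^k\rfloor$. Hoeffding's maximal inequality on each residue class gives

$$P\Big(\max_{n_k\le n\le n_{k+1}}|S_n-S_{n_k}|>2mK\sqrt{(n_{k+1}-n_k)\log k}\Big)\le2mk^{-2}.$$

By the Borel–Cantelli lemma, $L\le\alpha s+2mK\sqrt{\alpha-1}$. Let $\alpha\downarrow1$ and $s\downarrow\sigma$.

**Step 3: the lower bound.** Put $\Lambda=mv/\sigma^2\ge1$. For the integer intervals $J_k=(2\cdot2^k,3\cdot2^k]$, define

$$z_k=\frac{S_{J_k}}{\sigma2^{k/2}},\qquad q_k=\frac{Q_{J_k}}{\sigma^22^k},\qquad P_k(w)=Z_{J_k}\Big(\frac w{\sigma2^{k/2}}\Big)=\sum_{j\ge0}e_{kj}w^j.$$

Then $q_k\to1$ a.s. For large $N$ and $N<k\le2N$, put

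$$d=\Big\lfloor\frac{\log N}{\log(e\Lambda)}\Big\rfloor,\qquad t=\sqrt{d/5},\qquad H_k=\sum_{j=1}^de_{kj}t^j.$$

For these $k$ and $|w|\le2t$, the remainders in Lemma 2.3 are uniformly $o(1)$.

If $k\ne l$, every monomial of $H_kH_l$ is a product over a nonempty $m$-separated set. Hence $EH_kH_l=0$. Parseval's identity on the circle $|w|=t/\sqrt\Lambda$ and (2.2) give $\sum_jEe_{kj}^2t^{2j}\Lambda^{-j}\le e^{4t^2+o(1)}$. By the Cauchy–Schwarz inequality,

$$EH_k^2\le d\Lambda^de^{4d/5+o(1)}=o\big((e\Lambda)^d\big)=o(N).$$

Consequently,

$$\frac1N\sum_{N<k\le2N}H_k\to0\quad\text{in }L^2.\tag{4.1}$$

Let $\mathcal E_N$ be the event that $|z_k|\le t/4$ and $|q_k-1|\le1/4$ for all $N<k\le2N$. On this event, (2.1) gives

$$0<P_k(t)\le e^{-t^2/8+o(1)},\qquad\max_{|w|=2t}|P_k(w)|\le e^{3t^2+o(1)}.$$

Cauchy's estimates then give $\sum_{j>d}|e_{kj}|t^j\le2^{-d}e^{3d/5+o(1)}\to0$. So on $\mathcal E_N$ we have $H_k=P_k(t)-1+o(1)=-1+o(1)$, uniformly in $k$. By (4.1), $P(\mathcal E_N)\to0$.

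Almost surely, therefore, $\mathcal E_N$ fails for infinitely many $N$. Since $q_k\to1$, this implies

$$\limsup_{k\to\infty}\frac{|z_k|}{\sqrt{\log k}}\ge\frac1{\sqrt{80\log(e\Lambda)}}.$$

On the other hand, $S_{J_k}=S_{3\cdot2^k}-S_{2\cdot2^k}$ shows that the left side is at most $\sqrt2(\sqrt2+\sqrt3)L/\sigma$. As $\sqrt{160}\,(\sqrt2+\sqrt3)<40$, we obtain (3.1). □

*Proof of Theorem 3.3.* We build the sequence in rows of length $m$. Each entry is a signal common to its row plus a noise that usually sums to zero along the row. Partial sums see mainly the signal, whereas a separated subfamily sees it only through independent noise. Lemma 2.5 lets us remove the largest fluctuations of the signal without changing the law of any such subfamily.

Put $\Lambda=m/\sigma^2$ and $b^2=\Lambda-1$. Fix $\kappa\in(\kappa(\Lambda),L_0/\sigma)$, and take $q$ from Lemma 2.5. We shall choose, in this order, a large integer $D$, a small $\beta\in(0,1)$, an integer $M\ge6/\beta^2$ and a large integer $k_0$. Write $\ell_k=\log(k+k_0)$.

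**Step 1: blocks and clusters.** Let $I_k$ be uniform modulo $2^k$, with $I_{k+1}\equiv I_k\pmod{2^k}$. The blocks of level $k\ge1$ are the integer intervals of length $2^k$ with left endpoint congruent to $I_k$. We call their collection the grid. All estimates for individual blocks are conditional on the grid and uniform in it.

For a block $B$ of level $k$, let $h_B$ equal $2^{-k/2}$ on its left half, $-2^{-k/2}$ on its right half, and zero elsewhere. These Haar functions are orthonormal. They form a basis of $\ell^2(\mathbb Z)$, because $\sum_Bh_B(i)^2=1$ for every $i$.

Attach independent standard normal variables $z_B$ to the blocks. A block of level $k$ is *big* if $|z_B|>\beta\sqrt{\ell_k}$, which has probability at most $(k+k_0)^{-\beta^2/2}$. Link two blocks $B,B'$ if their levels differ by at most $2D$ and their distance is at most $2^{D+1}\min(|B|,|B'|)$. The degrees of this graph are bounded by some $\Delta=\Delta(D)$.

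A *cluster* is a connected component of the big blocks. It is *small* if it has at most $M$ blocks, and *large* otherwise. A block of level $k$ belongs to at most $\Delta^{2M}$ connected sets of $M$ blocks. For large $k_0$, its probability of lying in a large cluster is therefore at most

$$\Delta^{2M}(k+k_0-2DM)^{-3}\le(k+k_0)^{-q}.\tag{4.2}$$

For a small cluster $\Gamma$, write the vector $z_\Gamma=(z_B)_{B\in\Gamma}$ as

$$z_\Gamma=y_\Gamma+s_\Gamma\omega_\Gamma.$$

Here $y_B=\operatorname{sgn}(z_B)\beta\sqrt{\ell_k}$ for $B$ of level $k$, while $s_\Gamma>0$ and $\omega_\Gamma$ is a unit vector. Let $\mathcal G$ be generated by the grid, the set of big blocks, all pairs $(y_\Gamma,\omega_\Gamma)$, and the $z_B$ outside small clusters. By passing to polar coordinates, we see that the $s_\Gamma$ are conditionally independent given $\mathcal G$. Their conditional laws $\lambda_\Gamma$ have densities proportional to

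$$s^{|\Gamma|-1}\exp\{-s^2/2-s\langle y_\Gamma,\omega_\Gamma\rangle\},\qquad\text{where }\langle y_\Gamma,\omega_\Gamma\rangle\ge0.$$

Let $k(\Gamma)$ be the highest level in $\Gamma$. Apply Lemma 2.5 with $\ell=\ell_{k(\Gamma)}$ to obtain $\mu_\Gamma$ and $\nu_\Gamma$. Conditionally on $\mathcal G$, draw independent variables

$$\chi_\Gamma\sim\text{Bernoulli}\big((k(\Gamma)+k_0)^{-q}\big),\qquad s_\Gamma'\sim\mu_\Gamma,\qquad t_\Gamma\sim\nu_\Gamma.$$

To make these draws commute with translations, attach an independent uniform label to every block, and let $\Gamma$ use the label of its leftmost block of highest level. Say that $\Gamma$ *fails* if $\chi_\Gamma=1$. Let $F\subset\mathbb Z$ be the union of the blocks in failed clusters. Then

$$p_F:=P(0\in F)\le\sum_{k\ge1}(k+k_0)^{-q}\to0\quad\text{as }k_0\to\infty.\tag{4.3}$$

**Step 2: the sequence.** Independently of everything above, take i.i.d. centered Gaussian vectors $V_i=(V_{i1},\dots,V_{im})$ whose coordinates have variance $b^2$ and sum to zero. This is possible because $m\ge2$. Put $G_i=V_{i1}$ and $\hat G_B=\sum_iG_ih_B(i)$. Set $u_B=z_B$ outside small clusters, and on each small cluster set

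$$u_\Gamma=y_\Gamma+\big\{(1-\chi_\Gamma)s_\Gamma'+\chi_\Gamma\big(t_\Gamma-\langle\hat G_\Gamma,\omega_\Gamma\rangle\big)\big\}\omega_\Gamma.$$

Given $\mathcal G$, the component of $u_\Gamma+\hat G_\Gamma-y_\Gamma$ along $\omega_\Gamma$ has law $\lambda_\Gamma*N(0,b^2)$, by (2.4). It is independent of the orthogonal component, which is that of $\hat G_\Gamma$. Different small clusters and the remaining blocks are conditionally independent. So, given the grid, the family $(u_B+\hat G_B)$ has the law of $(z_B+\hat G_B)$, and is i.i.d. $N(0,\Lambda)$.

In particular, every moment of $u_B$ is bounded uniformly in $B$, and $U_i=\sum_Bu_Bh_B(i)$ converges absolutely a.s. Since the $h_B$ form an orthonormal basis,

$$\{U_i+G_i\}\ \text{is an i.i.d. }N(0,\Lambda)\text{ sequence}.\tag{4.4}$$

For $1\le j\le m$, define

$$X_{ij}=\begin{cases}\Lambda^{-1/2}(U_i+G_i),&i\in F,\\ \Lambda^{-1/2}(U_i+V_{ij}),&i\notin F.\end{cases}$$

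Put $\varepsilon'_{mi+j-J}=X_{ij}$, where $J$ is an independent uniform variable on $\{0,\dots,m-1\}$.

To verify the m-SI property, fix one position $j(i)$ in each row. Put $G_i'=G_i$ on $F$ and $G_i'=V_{i,j(i)}$ off $F$. The variables of Step 1 determine $F$, and conditionally on them $G'$ is i.i.d. $N(0,b^2)$, just as $G$ is. Moreover, $U$ depends on $G$ only through its restriction to $F$, so replacing $G$ by $G'$ leaves $U$ unchanged. By (4.4), the variables $X_{i,j(i)}=\Lambda^{-1/2}(U_i+G_i')$ are i.i.d. standard normal. For each value of $J$, an $m$-separated set meets each row at most once. Hence $\varepsilon'$ is m-SI with standard normal marginals.

For ergodicity, consider the $V_i$ together with the blocks of levels at most $k$, their variables $z_B$ and their labels. These data form a concatenation of i.i.d. words of length $2^k$ with uniform phase, which is stationary and ergodic. An increasing limit of ergodic factors is ergodic, and our construction commutes with translations. So the sequence of rows and the indicator of $F$ are stationary and ergodic. The uniform shift $J$ gives the same properties to $\varepsilon'$.

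**Step 3: the long-run variance.** The first $N$ rows have sum $\sigma\sqrt m\,T_N$, where

$$T_N=\sum_Bu_Ba_B+\sum_{i\in F\cap[1,N]}G_i,\qquad a_B=\sum_{i=1}^Nh_B(i).\tag{4.5}$$

Incomplete rows contribute $O(1)$ in $L^2$ and $O(\sqrt{\log N})$ a.s., so they may be ignored. Put $n=\lfloor\log_2N\rfloor$. We have $a_B=0$ unless $B$ contains $1$ or $N$. Also,

$$\sum_Ba_B^2=N,\qquad|a_B|\le2^{-k/2}\min(2^k,N)\le\sqrt{2N}\,2^{-|k-n|/2}\tag{4.6}$$

for $B$ of level $k$.

The difference $u_B-z_B$ has bounded fourth moment and vanishes unless $B$ is big. Its $L^2$ norm thus tends to zero as the level grows. By (4.6), $\|\sum_B(u_B-z_B)a_B\|_2=o(\sqrt N)$. Since $G$ is independent of the variables of Step 1, $ET_N^2/N\to1+b^2p_F$. The long-run variance of $\varepsilon'$ is therefore

$$\sigma'^2=\sigma^2(1+b^2p_F)\ge\sigma^2.$$

**Step 4: the iterated logarithm constant.** Call a block *bad* if it lies in a large or failed cluster, and *good* otherwise. By (4.2), a block of level $k$ is bad with probability at most $2(k+k_0)^{-q}$. Put $Y_B=u_B$ for bad blocks and $Y_B=0$ for good ones. Hölder's inequality gives $EY_B^4\le C(k+k_0)^{-(1+q)/2}$.

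List the blocks of level $k$ that meet $[1,\infty)$ from left to right as $B_{k1},B_{k2},\dots$. Then

$$\Xi^4:=\sum_{k,j\ge1}j^{-4/3}Y_{B_{kj}}^4<\infty\quad\text{a.s.},$$

and $|Y_{B_{kj}}|\le\Xi j^{1/3}$. A block $B_{kj}$ containing $1$ or $N$ has $j\le4\cdot2^{|k-n|}$. By (4.6), the bad blocks contribute at most $C\Xi\sqrt N\sum_k2^{-|k-n|/6}=O(\sqrt N)$ to (4.5).

A good block of level $k$ satisfies $|u_B|\le3\sqrt{\ell_{k+2DM}}$. By (4.6), the good blocks with $|k-n|>D$ contribute at most $(30\cdot2^{-D/2}+o(1))\sqrt{2N\log n}$.

There remain at most $4D+2$ blocks, each containing $1$ or $N$ and having $|k-n|\le D$. They are pairwise linked, so the big ones among them lie in a single cluster. The coefficients of the good ones thus form a vector that is the sum of two parts. One has coordinates bounded by $\beta\sqrt{\ell_{n+D}}$. The other is zero or a restriction of a single vector $s'_\Gamma\omega_\Gamma$. The norm of the sum is at most

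$$\big(\beta\sqrt{4D+2}+\kappa\sqrt2+o(1)\big)\sqrt{\log n}.$$

By the Cauchy–Schwarz inequality, these blocks contribute at most $\sqrt N$ times this quantity.

Finally, $F$ has density $p_F$ and is independent of $G$. The classical law of the iterated logarithm, applied conditionally on $F$, bounds the last sum in (4.5) by $(b\sqrt{p_F}+o(1))\sqrt{2N\log\log N}$. Since $\log n\sim\log\log N$, the constant $L'$ of $\varepsilon'$ satisfies

$$L'\le\sigma\big(\kappa+\beta\sqrt{2D+1}+30\cdot2^{-D/2}+b\sqrt{p_F}\big).$$

By (4.3), the parameters can be chosen so that $L'<L_0$.

**Step 5: the exact values.** For $0\le s\le\sqrt m$, choose a unit vector $(c_1,\dots,c_m)$ with sum $s$. Put $\xi_i^{(s)}=\sum_jc_j\xi_{i+j}$, where the $\xi_i$ are i.i.d. standard normal. This moving average is mixing and m-SI. Its long-run standard deviation and its iterated logarithm constant both equal $s$.

Suppose that $\varepsilon$ is stationary, ergodic and m-SI with standard normal marginals, and is independent of $\xi^{(s)}$. Then $\varepsilon\cos\alpha+\xi^{(s)}\sin\alpha$ has the same four properties. Apply this first to $\varepsilon'$, with $s=0$ and $\cos\alpha=\sigma/\sigma'$. The result has long-run variance $\sigma^2$ and constant less than $L_0$.

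Apply it again to that result, with a fresh moving average and $s=\sigma$. The long-run variance is now $\sigma^2$ for every $\alpha\in[0,\pi/2]$. By the triangle inequality, the constant is continuous in $\alpha$. It is less than $L_0$ at $\alpha=0$ and equals $\sigma$ at $\alpha=\pi/2$, so it takes the value $L_0$. □

*Proof of Corollary 3.1.* The weights equal $1/k_n$ on $k_n$ consecutive indices. Thus $s_n^2=1/k_n$, and the sum in $(H)$ is $2/k_n^2$. The bias is $O(k_n/n)=o(k_n^{-1/2})$, so (i) follows from Theorem 3.1. For (ii), note that $g_n(0)-Eg_n(0)=S_{k_n}/k_n$ and that $k_n$ takes every positive integer value. □
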